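\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb, amsfonts}
\usepackage{fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\E}{\mathop{\rm E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cost}{\mathsf{cost}}

\begin{document}

\title{How Much Does Noise Cost in a Random Planar Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose $N$ sensors are placed at random in the unit square, each with one
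input bit. They compute a boolean function by broadcasting, on a fixed
schedule, to the sensors within distance $R$, and every reception is flipped
independently with constant probability. Dutta, Kanoria, Manjunath and
Radhakrishnan (SODA 08) showed that noise makes parity more expensive by a
factor of order $\log\log N$. We show that the largest such factor, over all
functions that depend on all their inputs, is $\Theta(\sqrt{\log N})$. This
holds with high probability whenever $12\sqrt{(\log N)/N}\le R\le N^{-\beta}$
for a constant $\beta>0$.

Specifically, we give an explicit function, defined in terms of the positions
of the sensors, that takes $O(N)$ transmissions without noise and
$\Omega(N\sqrt{\log N})$ transmissions with noise. The same factor is attained
at every noiseless cost between $N$ and $N^{1-\beta}/R$. Conversely, every
function computable with $T$ noiseless transmissions is computable with
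$O(N\log\log N+T\sqrt{\log N})$ noisy ones. The lower bound places a
pointer-chasing computation on a Cantor set, so that single bits must be
exchanged at many distance scales, and shows that an efficient protocol can
look ahead at only a few of these scales.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Any protocol of polynomial length for a network of $N$ wireless sensors can be
protected from noise by repeating each transmission $O(\log N)$ times. Since
transmissions consume energy, one would like to know how much of this factor is
necessary. There is reason to hope for savings, because a broadcast is heard by
many sensors whose errors are independent.

For the functions studied so far, the savings are large. If every sensor hears
every other, Gallager's protocol~\cite{Gal88} computes any function with
$O(N\log\log N)$ transmissions. If the sensors are scattered in the plane and
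have short range, Ying, Srikant and Dullerud~\cite{YSD06} achieve the same bound
for all symmetric functions. Dutta, Kanoria, Manjunath and
Radhakrishnan~\cite{DKMR08} proved that this is optimal for parity. To our
knowledge, their factor of $\log\log N$ is the largest loss due to noise that
has been proved in this model for a function of all $N$ bits.

In this paper we determine the worst-case loss up to a constant factor. It is
$\sqrt{\log N}$, which is exponentially more than the loss for parity and
quadratically less than the loss from repetition. We work in the model
of~\cite{DKMR08}.

\begin{definition}[Noisy network and protocol]
A network is an undirected graph $G$ whose vertices are called sensors. Each
sensor holds one input bit.
\begin{description}
\item[Protocol:] A protocol with $T$ transmissions has a schedule
$v_1,\ldots,v_T$ of sensors, fixed in advance. At time $i$, the sensor $v_i$
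broadcasts one bit, computed from its input, its random coins and the bits it
has received. The bit broadcast at time $T$ is the answer.
\item[Noise:] Under $\epsilon$-noise, each neighbor of $v_i$ receives this bit
flipped with probability $\epsilon$, independently for all times and receivers.
\item[Cost:] A protocol computes $f:\{0,1\}^{V(G)}\to\{0,1\}$ with error
$\delta$ if on every input its answer is wrong with probability at most
$\delta$. We write $\cost_\epsilon(f)$ for the least number of transmissions in
such a protocol under $\epsilon$-noise, and $\cost_0(f)$ for the least number
without noise.
\end{description}
\end{definition}

\begin{definition}[Random planar network]
The network $\cN(N,R)$ consists of $N$ independent uniformly distributed points
of $[0,1]^2$. Two of them are neighbors if their distance is less than $R$.
\end{definition}

Throughout, $\epsilon,\delta\in(0,\frac12)$ and $\beta>0$ are constants on which
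the asymptotic notation may depend, and logarithms are to base $2$. We prove two
theorems.

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $12\sqrt{(\log N)/N}\le R\le N^{-\beta}$. With probability $1-o(1)$ over
$\cN(N,R)$, the following holds. For every $T$ with $N\le T\le N^{1-\beta}/R$
there is a boolean function $f$, depending on the positions of the sensors, that
has a deterministic noiseless protocol with $O(T)$ transmissions and satisfies
\[ \cost_\epsilon(f)=\Omega\bigl(T\sqrt{\log N}\bigr). \]
\end{theorem}

\begin{theorem}[Upper bound]
\label{thm:upper}
Let $12\sqrt{(\log N)/N}\le R\le 1$. With probability $1-o(1)$ over $\cN(N,R)$,
every boolean function $f$ satisfies
\[ \cost_\epsilon(f)=O\bigl(N\log\log N+\cost_0(f)\sqrt{\log N}\bigr). \]
\end{theorem}

\begin{corollary}
\label{cor:ratio}
Let $12\sqrt{(\log N)/N}\le R\le N^{-\beta}$. With probability $1-o(1)$ over
$\cN(N,R)$, the maximum of $\cost_\epsilon(f)/\cost_0(f)$ over all boolean
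functions $f$ that depend on all $N$ inputs is $\Theta(\sqrt{\log N})$.
\end{corollary}

\begin{remark}
The lower limit on $R$ is a constant multiple of the connectivity threshold, and
the upper limit is the one assumed in~\cite{DKMR08}. Every function has
noiseless cost $O(N/R)$. So the range of $T$ in Theorem~\ref{thm:lower} extends
to within a factor $N^\beta$ of this trivial bound.
\end{remark}

\begin{remark}
The hard function is explicit once the positions are known. It is not symmetric,
and by~\cite{YSD06} it cannot be. The lower bound holds for uniformly random
inputs, and even if the sensors share random coins. Its proof makes essential
use of the fixed schedule.
\end{remark}

\subsection{Related work}

In the full broadcast model, Goyal, Kindler and Saks~\cite{GKS08} proved that
Gallager's protocol is optimal for learning the entire input, and that the sum
of the bits takes only $O(N)$ transmissions. For random planar networks, Kanoria
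and Manjunath~\cite{KM07} computed OR with $O(N)$ transmissions, and Dutta and
Radhakrishnan~\cite{DR08} extended the $\Omega(N\log\log N)$ bound
of~\cite{DKMR08} to majority and other functions. These lower bounds reflect the
difficulty of learning the inputs of nearby sensors. That task can be completed
with $O(N\log\log N)$ transmissions, so a larger loss must have another cause.

Larger losses are known in interactive coding, where the parties have long
inputs and the goal is to simulate a given protocol. Rajagopalan and
Schulman~\cite{RS94} gave a general simulation for point-to-point networks.
Braverman, Efremenko, Gelles and Haeupler~\cite{BEGH17} showed that the overhead
on a star is $\Theta(\log N/\log\log N)$, where the denominator is gained by
looking ahead in the protocol. Gelles and Kalai~\cite{GK17} proved a logarithmic
lower bound on a cycle, and Efremenko, Kol and Saxena~\cite{EKS19} proved one
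for the number of rounds in a specially constructed radio network.

The quantity $\sqrt{\log N}$ appears in two works close to ours. Efremenko, Kol,
Paramonov and Saxena~\cite{EKPS21} showed that protocols of length $T$ in the
full broadcast model can be simulated with overhead $\tilde O(\sqrt{\log T})$,
and that overhead $\Omega(\sqrt{\log T})$ is needed for a pointer-chasing
problem. By Gallager's protocol, no such lower bound can hold in their model for
a function of all $N$ one-bit inputs. Makur, Mossel and Polyanskiy~\cite{MMP20}
showed that layers of width $\Theta(\sqrt{\log k})$ are necessary and sufficient
to carry one bit through $k$ completely connected noisy layers. Their
calculation explains the square root in our theorems, and our
Lemma~\ref{lem:crossing} adapts it. Our main task is to turn the cost of
carrying one bit into a lower bound on the cost of a whole computation.

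\subsection{Techniques}

The lower bound has two parts. The first concerns noise. Suppose that during
some period only $m$ transmissions are made from a narrow vertical strip. Many
sensors may hear them, but at most $m$ of those in the strip speak during the
period. So with probability $2^{-O(m^2)}$, noise prevents any information from
crossing the strip before the period ends. It follows that moving information
across $N^{\Omega(1)}$ hops costs $\Omega(\sqrt{\log N})$ transmissions per hop,
however little is moved.

The second part shows that information must be moved on many separate
occasions. The obstacle is that $\sqrt{\log N}$ bits can be carried for about
the price of one. Thus a protocol can combine messages, or look ahead by sending
its replies to all possible continuations of a conversation. For pointer
chasing~\cite{NW93} with one-bit messages between two distant locations, looking
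ahead saves a factor of order $\log\log N$. Moreover, the inputs are too short
to hold a complete protocol tree, so we must also rule out running different
portions of the computation in parallel.

To prevent both savings, we spread the computation over the intervals of a
Cantor set with $J$ levels. The gaps of each level account for the same share of
the noiseless cost. Each step of the computation looks up a table entry, and for
most levels its address includes a bit that has crossed a gap of that level. A
protocol that does not wait for $r$ of these bits must try about $2^r$
addresses. It can afford this only for $r=O(\log\log N)$, and we take $J$ to be
much larger. Further address bits force most steps to wait for all earlier steps
at the same location. We then add up the cost over the levels, in the spirit of
the cell-probe argument of P\u{a}tra\c{s}cu and Demaine~\cite{PD06}.

An arbitrary protocol does not look up entries one at a time. To give this
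notion a meaning, we split each entry between two regions and use blockwise
density~\cite{GLMWZ16} and density-restoring partitions~\cite{GPW17} from the
theory of query-to-communication lifting. We apply these partitions separately
at each location. This lets us condition on only those transmissions that can
have influenced a given one.

For the upper bound, each small cell of the square is simulated by a committee
of about $\sqrt{\log N}$ sensors. Every message is sent together with its recent
predecessors, so that a member who mishears a message recovers it later.

\subsection{Organization of the paper}

Section~\ref{sec:prelims} sets up notation and Section~\ref{sec:function}
defines the hard function. Section~\ref{sec:lower} derives
Theorem~\ref{thm:lower} from two lemmas. The first is proved in
Section~\ref{sec:crossing}, and the second in Sections~\ref{sec:exposure}
and~\ref{sec:keys}. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper} and
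Corollary~\ref{cor:ratio}, and Section~\ref{sec:conclusions} lists open
questions.

\section{Preliminaries}
\label{sec:prelims}

We assume that $N$ is sufficiently large. Let $L=\ceil{3/R}$, so that
$3\le RL\le4$, and divide the unit square into $L\times L$ equal {\it cells}.
Columns of cells are numbered $0,\ldots,L-1$ from left to right. Two cells are
{\it adjacent} if they share a side. The expected number of sensors in a cell is
$n=N/L^2\ge9\log N$. The network has the following properties with probability
$1-o(1)$.
\begin{enumerate}
\item[(P1)] Every cell contains at least $n/2$ sensors.
\item[(P2)] Sensors in the same cell or in adjacent cells are neighbors.
\item[(P3)] The cells of two neighbors are at most $4$ rows and $4$ columns
apart.
\end{enumerate}
Indeed, (P2) and (P3) always hold, and by the Chernoff bound (P1) fails with
probability at most $L^2e^{-n/8}=o(1)$. We fix a network with these properties.

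Choose one sensor in each cell as its {\it relay}. Without noise, a bit passes
between the relays of adjacent cells in one transmission. A {\it slab} is a set
of $8$ consecutive columns, and its {\it midline} separates the first four from
the last four. By (P3), two neighbors on opposite sides of the midline both lie
in the slab.

We identify a transmission with the time at which it is made. It is convenient
to generate the noise as follows. Each reception is {\it erased} independently
with probability $2\epsilon$, and an erased bit is replaced by a fresh uniformly
random bit. An {\it outcome} $\omega$ specifies the erasures, the replacement
bits and all coins of the protocol.

\begin{definition}[Chain]
Fix an outcome. For transmissions $i<i'$, write $i\to i'$ if $v_i=v_{i'}$, or if
$v_{i'}$ is a neighbor of $v_i$ whose reception of transmission $i$ is not
erased. A chain from $i$ to $i'$ is a sequence $i\to\cdots\to i'$.
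\end{definition}

Given the outcome, chains do not depend on the input. The bit sent at time $i'$
is a function of the input of $v_{i'}$ and the bits sent at the times $i$ with
$i\to i'$.

\section{The hard function}
\label{sec:function}

Fix $T$ as in Theorem~\ref{thm:lower}. Note that $N^\beta\le L\le\sqrt N$ and
$N\le T\le N^{1-\beta}L$. Let
\begin{gather*}
r=\ceil{2\log\log N},\qquad J=r^2,\qquad B=2^J,\qquad D=\ceil{(2\log N)/J},\\
W=2^{J+Dr},\qquad h=J+DBr+1,\qquad b=10h.
\end{gather*}
All these quantities, and also $3^J$, are $N^{o(1)}$. Also $h\ge\log N$. Let
\[ \ell=\floor{L/3^J},\qquad w=\floor{\ell/(5b)},\qquad
   M=3^J\ceil{T/(J\ell3^J)}. \]
Then $\ell$ and $w$ are both $LN^{-o(1)}$. Since $J\ell3^J\le JL\le T$, we have
\begin{equation}
\label{eq:M}
T\le JM\ell\le2T.
\end{equation}
In particular, $M\le N^2\le B^D$.

\subsection{Sites, gaps and steps}

For $p=(p_0,\ldots,p_{J-1})\in\{0,1\}^J$, the {\it site} $p$ consists of the
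$\ell$ consecutive columns starting at column $2\ell\sum_j3^jp_j$. For each
$j\in\{0,\ldots,J-1\}$ and each choice of $p_{j+1},\ldots,p_{J-1}$, there is a
{\it gap of level $j$}. It consists of the $3^j\ell$ consecutive columns
starting at column $3^j\ell+2\ell\sum_{i>j}3^ip_i$. The sites with these higher
coordinates lie within the $3^j\ell$ columns to its left if $p_j=0$, and within
the $3^j\ell$ columns to its right if $p_j=1$. This is the middle-thirds
construction, so all sites and gaps are pairwise disjoint. We write $|\Gamma|$
for the number of columns in a gap $\Gamma$.

The {\it steps} are the integers $0,\ldots,M-1$. Let $t_j=\floor{t/3^j}\bmod3$
be the $j$-th ternary digit of $t$. Step $t$ takes place at the site $p(t)$
whose $j$-th coordinate is $1$ exactly when $t_j=1$. So as $t_j$ runs through
$0,1,2$, the computation crosses a gap of level $j$ and returns. A {\it
$j$-block} is a set of steps of the form $\{u3^j,\ldots,(u+1)3^j-1\}$.

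\subsection{Keys and tables}

Steps depend on one another through keys. A {\it key} has a nonempty set of
steps called its {\it sources} and a set of steps called its {\it users}. Every
source is smaller than every user.

\begin{definition}[Keys]
There are three kinds of keys.
\begin{description}
\item[Crossing keys:] For each $j<J$ and each $j$-block on which
$t_j\in\{1,2\}$, there is one key of level $j$. Its users are the steps of this
block, and its sources are the steps of the preceding $j$-block.
\item[Order keys:] For each site $p$ and integers $0\le i<D$ and $u\ge0$,
consider the sets
\[ \{s:\ p(s)=p,\ B\floor{u/B}\le\floor{s/B^i}<u\}\quad\mbox{and}\quad
   \{t:\ p(t)=p,\ \floor{t/B^i}=u\}. \]
If both are nonempty, there are $r$ keys with the first set as sources and the
second as users.
\item[Output key:] One key has every step as a source and has no users.
\end{description}
\end{definition}

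Each step uses at most $J+Dr$ keys and is a source of at most $h$ keys. The
order keys give the following property.
\begin{enumerate}
\item[(P4)] If $s<t$ and $p(s)=p(t)$, then at least $r$ keys have $s$ as a
source and $t$ as a user.
\end{enumerate}
To see this, let $i$ be the most significant position at which $s$ and $t$
differ in base $B$, and let $u=\floor{t/B^i}$.

An {\it address} for step $t$ is a string with one bit for each key that $t$
uses. An {\it entry} is a pair $(t,a)$ where $a$ is an address for $t$. There
are at most $MW$ entries. For each entry, the input contains two $b$-bit strings
$x_{t,a}$ and $y_{t,a}$, which we regard as elements of the field
$\mathbb{F}_{2^b}$. The {\it value} $z_{t,a}\in\{0,1\}^h$ of the entry consists
of the first $h$ coordinates of the product $x_{t,a}y_{t,a}$ in a fixed basis.
We assign a different coordinate to each key $\kappa$ of which $t$ is a source,
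and write $z_{t,a}[\kappa]$ for that coordinate.

\begin{definition}[The function $f$]
Define a bit $K_\kappa$ for every key and an address $a_t$ for every step by
\[ K_\kappa=\bigoplus_{s\ \text{a source of}\ \kappa}z_{s,a_s}[\kappa],\qquad
   a_t=\langle K_\kappa:\ t\mbox{ uses }\kappa\rangle. \]
This recursion is well defined because sources precede users. The value $f(x,y)$
is the bit of the output key.
\end{definition}

It remains to distribute the input. Divide the first $5w$ columns of each site
into five {\it bands} of $w$ columns. Let $\sigma=\lceil\sqrt{2MWb/n}\,\rceil$.
By (\ref{eq:M}) we have $M/n\le 2TL^2/(\ell N)\le L^2N^{-\beta+o(1)}$, so
\begin{equation}
\label{eq:sigma}
\sigma\le LN^{-\beta/2+o(1)}\le w.
\end{equation}
In each site, place a {\it square} of $\sigma\times\sigma$ cells at the bottom
of the second band, and another at the bottom of the fourth. The strings
$x_{t,a}$ are stored in the first square of site $p(t)$ and the strings
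$y_{t,a}$ in the second, with one bit per sensor. By (P1) there is enough room.
The function ignores the bits of all other sensors.

\subsection{The noiseless protocol}

\begin{lemma}
\label{lem:noiseless}
The function $f$ has a deterministic noiseless protocol with $O(T)$
transmissions.
\end{lemma}

\begin{proof}
First move the contents of each square to the relay at its bottom left corner.
By (\ref{eq:sigma}), this takes $O(MWb\sigma)=O(M\ell)$ transmissions in all.

Call the relay at the bottom of the first column of a site its {\it hub}. We
perform the steps in increasing order, ensuring that the hub of $p(t)$ knows
$a_t$ when step $t$ begins. This hub sends $a_t$ to the two corner relays,
receives $x_{t,a_t}$ and $y_{t,a_t}$, and computes $z_{t,a_t}$. This takes
$O(bw)=O(\ell)$ transmissions per step.

The sources and users of an order key share a hub, so these keys need no
communication. For a crossing key of level $j$, the hubs of all sources and
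users lie within $3^{j+1}\ell$ consecutive cells of the bottom row. After its
last source has been performed, one sweep along these cells accumulates
$K_\kappa$, and a return sweep distributes it. There are at most $M/3^j$ such
keys, so each level costs $O(M\ell)$ transmissions. A final sweep of length at
most $L$ computes the output key. The total is $O(JM\ell+L)=O(T)$.
\end{proof}

\section{Lower bound for the hard function}
\label{sec:lower}

Let $\Pi$ be a protocol with $T'$ transmissions that computes $f$ with error
$\delta$ under $\epsilon$-noise. We may assume that $T'\le T\log N\le N^2$. We
fix the ignored input bits to $0$ and take $(x,y)$ to be uniformly distributed.

\subsection{First part of the proof}

The first lemma says that every crossing of a gap is expensive.

\begin{lemma}[Cost of a crossing]
\label{lem:crossing}
There is a constant $c=c(\epsilon,\beta)>0$ such that the following holds with
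probability $1-o(1)$ over the outcome $\omega$. For every gap $\Gamma$ and every
chain from $i$ to $i'$, with $v_i$ to the left of $\Gamma$ and $v_{i'}$ to its
right, at least $c|\Gamma|\sqrt{\log N}$ transmissions are made from $\Gamma$
strictly between the times $i$ and $i'$.
\end{lemma}

The error of $\Pi$, averaged over outcomes and inputs, is at most $\delta$.
Hence there is an outcome $\omega$ that satisfies the conclusion of
Lemma~\ref{lem:crossing} and for which $\Pi$ errs on at most a $\delta+o(1)$
fraction of the inputs. We fix this outcome in the rest of this section and in
Sections~\ref{sec:exposure} and~\ref{sec:keys}. The protocol is now
deterministic.

\subsection{Second part of the proof}

Consider the transmissions made from the sites. Let $\preceq$ be the smallest
reflexive and transitive relation on them such that $i\preceq i'$ whenever
\begin{itemize}
\item there is a chain from $i$ to $i'$, or
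\item $i<i'$ and both transmissions are made from the same site.
\end{itemize}
Note that $i\preceq i'$ implies $i\le i'$. Suppose $i\preceq i'$, with $v_i$ to
the left of a gap $\Gamma$ and $v_{i'}$ to its right. In a sequence of the above
relations leading from $i$ to $i'$, some pair passes from a site on the left of
$\Gamma$ to a site on its right. That pair is joined by a chain. So the
conclusion of Lemma~\ref{lem:crossing} holds for $i$ and $i'$ as well.

The second lemma assigns a time to every step, in a way that respects most of
the dependencies in $f$.

\begin{definition}[Late keys and bad steps]
\label{def:late}
Suppose each step $t$ is assigned a transmission $e_t$ made from the site
$p(t)$. A key used by $t$ is {\bf late} for $t$ if it has a source $s$ for which
$e_s\preceq e_t$ does not hold. A step is {\bf bad} if at least $r$ keys are
late for it, and {\bf good} otherwise.
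\end{definition}

\begin{lemma}[Assigning times to steps]
\label{lem:times}
There is an assignment for which only $o(M)$ steps are bad.
\end{lemma}

\subsection{Putting the two parts together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:noiseless}, it remains to bound $T'$ from below. Fix an
assignment as in Lemma~\ref{lem:times}. For each $j<J$, the steps split into
$M/3$ {\it triples of level $j$},
\[ (s,s',s'')=(s,\ s+3^j,\ s+2\cdot3^j)\quad\mbox{with } s_j=0. \]
The {\it gap of the triple} is the gap of level $j$ determined by the
coordinates of $p(s)$ above $j$. The site $p(s)=p(s'')$ lies to its left, and
$p(s')$ lies to its right.

Call the triple {\it useful} if its three steps are good and, for both $s'$ and
$s''$, the crossing key of level $j$ used by that step is not late for it. A bad
step spoils at most $J$ triples, and a good step spoils fewer than $r$. Since
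$r=o(J)$, the number of useful triples over all levels is at least
\[ JM/3-J\cdot o(M)-rM\ \ge\ JM/4. \]

Consider a useful triple of level $j$. The step $s$ is a source of the
level-$j$ key used by $s'$, and $s'$ is a source of the one used by $s''$. Hence
$e_s\preceq e_{s'}\preceq e_{s''}$. So at least $c3^j\ell\sqrt{\log N}$
transmissions are made from the gap of the triple during the open time interval
$(e_s,e_{s''})$. Let the triple place a charge of $3^{-j}$ on each of them.

We claim that no transmission receives a total charge of more than $1$. Let
$(s,s',s'')$ and $(t,t',t'')$ be useful triples with the same gap, of level $j$,
such that $s<t$ and $s\equiv t\pmod{3^j}$. Then $p(t)=p(s)=p(s'')$ and
$t\ge s+3^{j+1}>s''$. Since $t$ is good, (P4) gives $e_{s''}\preceq e_t$. So the
time intervals of the two triples are disjoint. Thus a transmission made from a
gap of level $j$ is charged by at most one triple for each residue modulo $3^j$.
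The gaps are disjoint, so the claim follows.

Adding up the charges and using (\ref{eq:M}), we obtain
\[ T'\ \ge\ \frac{JM}{4}\cdot c\ell\sqrt{\log N}\ \ge\
   \frac c4\,T\sqrt{\log N}. \qedhere \]
\end{proof}

\section{The cost of crossing a gap}
\label{sec:crossing}

\begin{proof}[Proof of Lemma~\ref{lem:crossing}]
Let $m=18c\sqrt{\log N}$, with $c$ so small that
$(2\epsilon)^{m^2}\ge N^{-\beta/2}$. Fix a gap $\Gamma$ and times $i<i'$, with
$v_i$ to the left of $\Gamma$ and $v_{i'}$ to its right. Let $S$ be the set of
transmissions made from $\Gamma$ strictly between these times. This set is
determined by the schedule. Suppose $|S|<c|\Gamma|\sqrt{\log N}$. We bound the
probability that there is a chain from $i$ to $i'$.

The gap contains at least $|\Gamma|/9$ disjoint slabs. Call one of these slabs
{\it light} if at most $m$ transmissions of $S$ are made from it. By Markov's
inequality, at least $|\Gamma|/18\ge\ell/18$ slabs are light. For a light slab,
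consider the transmissions of $S$ made from it and the sensors that make them.
There are at most $m^2$ receptions of these transmissions by these sensors. Call
the slab {\it blocked} if all these receptions are erased. The light slabs are
blocked independently, each with probability at least $N^{-\beta/2}$.

A chain from $i$ to $i'$ contains, for each slab, a pair $k\to k'$ with $v_k$ to
the left of the midline and $v_{k'}$ to its right. These two sensors are
neighbors, so both lie in the slab, and therefore $k,k'\in S$. The reception of
$k$ by $v_{k'}$ is not erased, so the slab is not blocked. Hence such a chain
exists with probability at most
\[ (1-N^{-\beta/2})^{\ell/18}\le\exp\bigl(-N^{\beta/2-o(1)}\bigr). \]
A union bound over the at most $2^JN^4$ choices of $(\Gamma,i,i')$ completes the
proof.
\end{proof}

\section{Translation from protocols to exposed entries}
\label{sec:exposure}

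In this section we associate with the protocol a process that exposes entries.
We show that few entries are exposed, and that the values of the other entries
remain almost uniform. All probabilities are over the uniform input $(x,y)$.

\subsection{Regions and events}

In the first, third and fifth band of each site, choose a slab from which the
fewest transmissions are made during the whole protocol. A band contains at
least $w/9$ disjoint slabs, so at most $9T'/w$ transmissions are made from all
the chosen slabs together. The three midlines in a site enclose two {\it
regions}. The left region contains the $x$-strings of the site, and the right
region contains its $y$-strings.

An {\it event} is a transmission whose sender lies both in a region and in a
chosen slab. We also count the last transmission as an event if its sender lies
in a region. The number of events is
\begin{equation}
\label{eq:events}
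Q\le9T'/w+1.
\end{equation}
Write $e'\prec e$ if $e'\preceq e$ and $e'\ne e$.

\begin{claim}
\label{clm:local}
The bit sent at an event $e$ is a function of the input in its region and the
bits sent at the events $e'\prec e$. The answer is a function of the bits sent
at the events.
\end{claim}

\begin{proof}
We show by induction on $i$ that the bit sent at time $i$ is a function of the
input in the region of $v_i$ (if there is one) and the bits of the events from
which there is a chain to $i$. Suppose $k\to i$. If $v_k$ lies in a region that
does not contain $v_i$, then $v_k$ and $v_i$ are neighbors separated by a chosen
midline, so $k$ is an event. Otherwise, $v_k$ lies in the region of $v_i$ or in
no region, and we apply the induction hypothesis to $k$. Since the inputs
outside the regions are fixed, this completes the induction. Both statements
follow.
\end{proof}

\subsection{Dense states}

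\begin{definition}[State]
A state of a site is a triple $(\cX,\cY,F)$. Here $\cX$ and $\cY$ are nonempty
sets of assignments to the $x$-strings and the $y$-strings of the site, and $F$
is a set of its entries, called {\bf free}. The other entries of the site are
{\bf exposed}. We require that all members of $\cX$ agree on the exposed
entries, and likewise for $\cY$.

The state is {\bf dense} if, for $(x,y)$ uniform on the rectangle
$\cX\times\cY$, every $I\subseteq F$ and every $\alpha\in(\{0,1\}^b)^I$,
\begin{equation}
\label{eq:dense}
\Pr[x_I=\alpha]\le2^{-0.9b|I|}\quad\mbox{and}\quad
\Pr[y_I=\alpha]\le2^{-0.9b|I|}.
\end{equation}
The {\bf potential} of a state with $k$ exposed entries is
\[ \Psi=2b|F|-\log|\cX|-\log|\cY|+bk/20. \]
\end{definition}

Since $|\cX|,|\cY|\le2^{b|F|}$, we have $\Psi\ge bk/20$. The {\it initial state}
allows all assignments and has every entry free. It is dense and has potential
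$0$. The next claim is a two-sided version of the density-restoring partition of
G\"o\"os, Pitassi and Watson~\cite{GPW17}.

\begin{claim}[Restoring density]
\label{clm:restore}
The rectangle of any state can be partitioned into the rectangles of dense
states, in which previously exposed entries remain exposed, so that the
following holds. The expected potential of the part containing a uniformly
random point is at most the potential of the original state.
\end{claim}

\begin{proof}
Suppose the state is not dense. By symmetry, assume that
$q=\Pr[x_I=\alpha]>2^{-0.9b|I|}$; then $I$ is nonempty. Split the rectangle as
follows, discarding empty parts. One part is given by $x_I\ne\alpha$ and keeps
the free set $F$. For each $\alpha'$, another part is given by $x_I=\alpha$ and
$y_I=\alpha'$, and has the free set $F\setminus I$.

The first part contributes $(1-q)\log\frac1{1-q}\le2q$ to the expected change in
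potential. The entropy of $y_I$ is at most $b|I|$. So conditioned on
$x_I=\alpha$, the expected change is at most
\[ -2b|I|+\log(1/q)+b|I|+b|I|/20\ \le\ -b|I|/20\ \le\ -2. \]
Thus the expected potential does not increase. Repeat the operation on every
part that is not dense. The process ends, because each new part has a smaller
rectangle or a smaller free set.
\end{proof}

Fix one such partition for every state. Given an input, we now run the following
process. Every site starts in its initial state, and the events are handled in
order of time. By Claim~\ref{clm:local}, once the bits of the events
$e'\prec e$ are given, the bit of $e$ is a function of the $x$-strings alone or
of the $y$-strings alone of its site. Split the current rectangle of this site
according to that function, and apply Claim~\ref{clm:restore} to each nonempty
side. The part that contains the actual input becomes the new state of the site.

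The {\it record} of $e$ consists of its bit and this new state. An entry is {\it
exposed at $e$} if it ceases to be free in this update. A set $P$ of events is
{\it closed} if, whenever it contains an event $e$, it contains all events
$e'\prec e$.

\begin{claim}
\label{clm:product}
Let $P$ be closed, and fix any possible records for the events in $P$. The set
of inputs that produce these records is a product over the sites. The factor for
a site is the rectangle in its last record in $P$, or its initial rectangle if
it has no event in $P$.
\end{claim}

\begin{proof}
Use induction on $|P|$, the empty case being clear. Let $e$ be the latest event
in $P$. The set $P\setminus\{e\}$ is closed. It contains every event
$e'\prec e$, including all earlier events at the site of $e$. So its records
determine the partition applied at $e$, and this is a partition of the current
factor for that site. The record of $e$ selects one part and leaves the other
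factors unchanged.
\end{proof}

\subsection{Two properties of the process}

\begin{lemma}[Few entries are exposed]
\label{lem:few}
The expected number of entries that are ever exposed is $O(JM\log N)$.
\end{lemma}

\begin{proof}
The events before a given time form a closed set. By Claim~\ref{clm:product},
conditioned on their records, the input of each site is uniform on its current
rectangle. Splitting a rectangle in two increases the expected potential by the
entropy of the split, which is at most $1$. Restoring density does not increase
it. So the expected sum of the final potentials is at most $Q$, and the expected
number of exposed entries is at most $20Q/b$. By (\ref{eq:events}) and
$bw=\Omega(\ell)$, this is $O(T'/\ell+1)$. Finally,
$T'\le T\log N\le JM\ell\log N$.
\end{proof}

The next lemma uses the Fourier argument of~\cite{GLMWZ16}.

\begin{lemma}[Free values are almost uniform]
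\label{lem:uniform}
Condition on the records of a closed set $P$. Then the values of the entries
exposed at events in $P$ are fixed. Every assignment of values to the remaining
entries has probability within a factor $1\pm1/N$ of its probability under the
uniform distribution.
\end{lemma}

\begin{proof}
The first statement follows from the definition of a state. Let $F$ be the set
of remaining entries over all sites; note that $|F|\le N$. By
Claim~\ref{clm:product}, $x$ and $y$ are independent, and so are the inputs of
different sites. Hence (\ref{eq:dense}) holds for every $I\subseteq F$.

A nontrivial character of the values in $F$ has the form
\[ \chi=(-1)^{\sum_{i\in I}\lambda_i(x_iy_i)}, \]
where $I\subseteq F$ is nonempty and each
$\lambda_i:\mathbb{F}_{2^b}\to\mathbb{F}_2$ is a nonzero linear function of the
first $h$ coordinates. Each bilinear form $\lambda_i(x_iy_i)$ is nondegenerate.
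So $\chi$, as a matrix indexed by $x_I$ and $y_I$, has orthogonal rows and
spectral norm $2^{b|I|/2}$. By (\ref{eq:dense}), the probability vectors of
$x_I$ and $y_I$ have Euclidean norm at most $2^{-0.45b|I|}$. Therefore
$|\E[\chi]|\le2^{-0.4b|I|}=2^{-4h|I|}$. There are at most $2^{h|I|}$ characters
for each $I$, so
\[ \sum_{\chi\ne1}|\E[\chi]|\ \le\ (1+2^{-3h})^{|F|}-1\ \le\ (1+N^{-3})^N-1
   \ \le\ 1/N. \]
The lemma follows by Fourier inversion.
\end{proof}

\section{Analysis of the keys}
\label{sec:keys}

We first analyze $f$ when the free values are exactly uniform.

\begin{proposition}
\label{prop:keys}
Fix the values of a set $\cE$ of entries, and choose all other values uniformly
and independently. Call a step $s$ {\bf hidden} if $(s,a_s)\notin\cE$, and call
a key hidden if it has a hidden source.
\begin{enumerate}
\item[(a)] Conditioned on some step being hidden, the bit of the output key is
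uniform.
\item[(b)] For every entry $(t,a)$, the probability that $a_t=a$ and $t$ uses at
least $r$ hidden keys is at most $2^{-r}$.
\end{enumerate}
\end{proposition}

\begin{proof}
List the keys as $\kappa_1,\kappa_2,\ldots$ in nondecreasing order of their
largest source. If a source of $\kappa$ uses $\kappa'$, then $\kappa'$ comes
before $\kappa$ in this list. Let $\cF_k$ be the collection of all bits
$z_{s,a'}[\kappa_i]$, where $i\le k$, $s$ is a source of $\kappa_i$, and $a'$ is
any address for $s$.

By induction, $\cF_{k-1}$ determines the bits of the first $k-1$ keys. It
therefore determines the addresses of all sources of $\kappa_k$, and whether
$\kappa_k$ is hidden. Different keys use different coordinates of each value. So
if $\kappa_k$ is hidden, then $K_{\kappa_k}$ is uniform conditioned on
$\cF_{k-1}$. Applying this to the output key gives (a).

For (b), let $a[\kappa]$ denote the bit of $a$ for the key $\kappa$. If
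$\kappa_k$ is hidden and is used by $t$, put $Z_k=2$ when
$K_{\kappa_k}=a[\kappa_k]$ and $Z_k=0$ otherwise. For all other keys put
$Z_k=1$. Then $Z_k$ is determined by $\cF_k$, and $\E[Z_k\mid\cF_{k-1}]=1$.
Hence $\E[\prod_kZ_k]=1$. On the event in (b) the product is at least $2^r$, so
Markov's inequality gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:times}]
Run the process of Section~\ref{sec:exposure} on a uniformly random input. Let
$e_t$ be the event at which the entry $(t,a_t)$ is exposed, if there is one.
This event takes place at the site $p(t)$. We show that on some input all the
$e_t$ exist and few steps are bad.

First condition on the records of all events, and let $\cE$ be the set of
exposed entries. By Claim~\ref{clm:local}, the answer is now fixed. A step $t$
is hidden exactly when $e_t$ does not exist. By
Proposition~\ref{prop:keys}(a) and Lemma~\ref{lem:uniform}, the conditional
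probability of error is at least $\frac12-\frac1N$ times the conditional
probability that some step is hidden. Averaging over the records gives
\begin{equation}
\label{eq:exist}
\Pr[\mbox{$e_t$ exists for every $t$}]\ \ge\ 1-2\delta-o(1).
\end{equation}

Next extend Definition~\ref{def:late} to all inputs: a step $t$ can be bad only
if $e_t$ exists, and $e_s\preceq e_t$ is taken to be false if $e_s$ does not
exist. Fix an entry $(t,a)$ and an event $e$. The set $P$ of events
$e'\preceq e$ is closed, and its records determine whether $(t,a)$ is exposed at
$e$. Condition on records for which it is, and let $\cE$ be the set of entries
exposed at events in $P$. If $a_t=a$, then $e_t=e$, and a key used by $t$ is
late for $t$ exactly when it is hidden. By Proposition~\ref{prop:keys}(b) and
Lemma~\ref{lem:uniform},
\[ \Pr[\mbox{$(t,a)$ is exposed at $e$, $a_t=a$, and $t$ is bad}]
   \ \le\ 2^{1-r}\Pr[\mbox{$(t,a)$ is exposed at $e$}]. \]
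Sum this over all entries and events. By Lemma~\ref{lem:few} and
$2^r\ge\log^2N$, the expected number of bad steps is $O(JM/\log N)$. By Markov's
inequality, with probability $1-o(1)$ there are at most
$JM/\sqrt{\log N}=o(M)$ bad steps. Since $\delta<\frac12$, some input has this
property together with the one in (\ref{eq:exist}).
\end{proof}

This completes the proof of Theorem~\ref{thm:lower}.

\begin{remark}
The same proof applies to the $\sqrt N\times\sqrt N$ nearest-neighbor grid, with
one sensor per cell. There, $m$ transmissions have at most $4m$ receptions, so
Lemma~\ref{lem:crossing} holds with $\log N$ in place of $\sqrt{\log N}$. For
$N\le T\le N^{3/2-\beta}$, we obtain a function with noiseless cost $O(T)$ and
noisy cost $\Omega(T\log N)$. Thus, on the grid, repetition is optimal in the
worst case throughout this range.
\end{remark}

\section{Upper bound for all functions}
\label{sec:upper}

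We use Gallager's idea~\cite{Gal88} of having each member of a group send one
piece of a codeword. Let $\theta=2^{-808}$. If $g$ independent trials each fail
with probability at most $\theta$, then the probability that at least $g/8$ of
them fail is at most
\begin{equation}
\label{eq:tail}
2^g\theta^{g/8}=2^{-100g}.
\end{equation}

\begin{lemma}[Joint transmission]
\label{lem:joint}
Suppose each of $g$ sensors in a cell holds a $g$-bit string. There is a
procedure with $O(g)$ transmissions that has the following property. Every
sensor $v$ in this cell or an adjacent cell {\bf mishears} with probability at
most $2^{-100g}$, and whether it does depends only on the noise in its own
receptions during the procedure. If fewer than $g/8$ senders hold a string other
than $u$, and $v$ does not mishear, then $v$ decodes $u$.
\end{lemma}

\begin{proof}
Among words of length $g$ over an alphabet of size $16$, a Hamming ball of
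radius less than $g/2$ contains at most $2^g16^{g/2}=2^{3g}$ words. So a greedy
choice gives a code with $2^g$ words and distance at least $g/2$. The $i$-th
sender broadcasts the $i$-th symbol of the encoding of its own string, repeating
each of the four bits a constant number of times.

A symbol is garbled at $v$ if at least half the copies of one of its bits are
flipped. Choose the number of repetitions so that this has probability at most
$\theta$. We say that $v$ mishears if at least $g/8$ symbols are garbled, and
apply (\ref{eq:tail}). Under the stated conditions, fewer than $g/4$ received
symbols differ from the encoding of $u$. So decoding to the nearest codeword
gives $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $T=\cost_0(f)$. Routing all inputs to one sensor shows that $T=O(NL)$, so
$T\le N^2$. The simulation has three phases.

\vspace{0.1in}
{\it Fixing the coins.} Repeat the noiseless protocol a constant number of times
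to reduce its error to $\delta/4$. As in Newman's argument~\cite{New91},
Hoeffding's inequality and a union bound over the $2^N$ inputs give a list of
$O(N)$ settings of the coins, of which at most a $\delta/2$ fraction err on any
input. One relay chooses a random index in this list. The index is passed along
a spanning tree of the cells using Lemma~\ref{lem:joint}, with
$\log N\le g=O(\log N)$ and with each relay playing the part of all $g$ senders.
This takes $O(L^2\log N)=O(N)$ transmissions, and with probability $1-o(1)$ all
sensors learn the index. It now suffices to simulate a deterministic protocol
with $O(T)$ transmissions, with failure probability $o(1)$.

\vspace{0.1in}
{\it Sharing the inputs within cells.} Divide the sensors of each cell into
groups of size between $\ceil{\log N}$ and $2\ceil{\log N}$. Each sensor
broadcasts its input $O(\log\log N)$ times. By taking majorities, each member of
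a group obtains all the inputs of the group except with probability $\theta$,
independently of the other members. The group then sends this string using
Lemma~\ref{lem:joint}. By (\ref{eq:tail}) and a union bound, with probability
$1-o(1)$ every sensor learns all the inputs in its cell. This phase takes
$O(N\log\log N)$ transmissions.

\vspace{0.1in}
{\it Simulating the protocol.} Regard each cell as one party that simulates its
sensors. By (P3), a broadcast can be delivered by a constant number of one-bit
messages between adjacent cells. We obtain a fixed sequence of $O(T)$ messages
on directed links between adjacent cells. Each message is a function of the
inputs of the sending cell and the earlier messages on its at most four incoming
links. We add a last message that carries the answer.

Let $m=\lceil\sqrt{\log N}\,\rceil$, and choose a {\it committee} of $m$ sensors
in each cell. The $k$-th {\it packet} on a link consists of the messages
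numbered $k-m+1,\ldots,k$ on that link, padded with zeros if $k<m$. When the
$k$-th message is due, each member of the sending committee computes the entire
packet afresh from its current estimates of the incoming messages. The committee
then sends the packet using Lemma~\ref{lem:joint}. This phase takes $O(Tm)$
transmissions.

A member that has decoded $k$ packets on a link forms its estimates as follows.
It reads the last $m$ messages from the $k$-th packet. For each earlier message,
it takes the majority over the $m$ packets that contain that message.

Consider the following two kinds of failure, both of which depend only on the
noise.
\begin{enumerate}
\item[(a)] A member mishears at least half of some $m$ consecutive packets on an
incoming link.
\item[(b)] When a packet is due, at least $m/8$ members of the sending committee
have misheard the most recent packet on one of their incoming links.
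\end{enumerate}
Mishearing is independent across packets and across receivers. For a given
member and given packets, (a) has probability at most $2^m2^{-50m^2}$. For a
given packet, (b) has probability at most $2^m(4\cdot2^{-100m})^{m/8}$. Both
bounds are at most $2^{-11m^2}\le N^{-11}$. There are $O(Tm)$ cases, so with
probability $1-o(1)$ no failure occurs.

Assume this, and assume that the first two phases succeeded. We show by
induction that for every packet, fewer than $m/8$ senders hold a wrong string.
By the induction hypothesis and Lemma~\ref{lem:joint}, each earlier packet was
decoded correctly by every member that did not mishear it. Since (a) does not
occur, all estimates obtained by majority are correct. Since (b) does not occur,
all but fewer than $m/8$ senders also have the most recent packets right. These
senders compute the correct packet, which completes the induction.

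Finally, a fixed member of the committee that receives the last packet announces
the answer. It mishears this packet with probability at most $2^{-100m}=o(1)$.
The total error is at most $\delta/2+o(1)\le\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
If $f$ depends on all inputs, then every sensor must transmit, so
$\cost_0(f)\ge N$. Theorem~\ref{thm:upper} then bounds the ratio by
$O(\sqrt{\log N})$.

For the other direction, take the function of Theorem~\ref{thm:lower} with
$T=N$, and add to it modulo $2$ all the input bits on which it does not depend.
The new function depends on all inputs. Its noiseless cost is $O(N)$, since the
extra parity can be computed along a spanning tree. Its noisy cost is
$\Omega(N\sqrt{\log N})$, since fixing the extra bits to $0$ recovers the
original function.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For protocols with a fixed schedule on random planar networks with
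$12\sqrt{(\log N)/N}\le R\le N^{-\beta}$, noise increases the cost of a function
of all the inputs by a factor of $\Theta(\sqrt{\log N})$ in the worst case. The
two terms in Theorem~\ref{thm:upper} have different causes. The term
$N\log\log N$ pays for learning nearby inputs, which is the difficulty
identified for parity in~\cite{DKMR08}. The factor $\sqrt{\log N}$ pays for
carrying short messages over long distances when later steps must wait for them.

Two questions remain. Our lower bound needs a network of polynomial diameter,
and we have not determined the worst-case loss when $R=N^{-o(1)}$. We also do
not know the loss when sensors may decide during the protocol whether to
transmit, and only the expected number of transmissions is counted.
Lemma~\ref{lem:crossing} does not apply to such protocols, since the set of
sensors that speak can then depend on the noise.

\end{document}
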